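\documentclass[a4paper]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{bbm}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\title{Hide until ruin:\\
Equilibrium claim reporting under Bayesian experience rating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\dF}{\diff F_Y(y)}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\qb}{\bar q}

\begin{document}
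\maketitle

\section*{Abstract}
We study claim reporting when the premium rule is itself a response to the reporting behavior. A risk-neutral policyholder knows whether they are a good or a bad risk. Their losses are compound Poisson, with a type-dependent intensity and a common continuous size distribution of finite variance. Losses can be concealed, except for a stream whose intensity is positive and common to both types. The insurer observes the times and amounts of the reported claims and charges the Bayesian net premium.

We show that an equilibrium exists for every maturity $T$, and that all equilibria have the same explicit limit as $T\to\infty$. The posterior probability of a bad risk is asymptotically a Brownian finite-time ruin probability. In the limit, the good risk reports every loss. The bad risk imitates the good one until the insurer's cumulative loss on the policy exceeds an explicit level of order $\sqrt T$, and reports every loss afterwards. The imitation lasts for a positive fraction of the contract, whose limit law depends only on the prior.

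\section{Introduction}
An insurer uses experience rating to find out which of its customers are bad risks. The customers know this, and pay some losses themselves to keep their record clean. This hunger for bonus changes the meaning of the record, hence the appropriate premium, and hence again the incentive to report. It is natural to ask where this feedback ends: does the insurer still learn who the bad risks are, how long does it take, and what does it cost the good risks?

Most of the literature treats one half of the feedback, the best response to a given premium rule. Early contributions are \cite{Lanzenauer1974}, \cite{Lemaire1977} and \cite{DePril1979}, and a continuous-time model with two classes is solved by \cite{Cao2025}. Our starting point is \cite{EnziThonhauser2026}, who consider compound Poisson losses, a finite maturity and two classes with prescribed premiums. They characterize the value function as a viscosity solution and approximate the optimal barriers numerically.

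Less is known when the premium reacts. \cite{Norberg1975} studies credibility plans which allow for bonus hunger. \cite{Liang2026} prove that two competing insurers have equilibrium premiums in a two-class system with a fixed transition rule and identically distributed risks. With privately known risk types, \cite{HosiosPeters1989} find underreporting in a two-period monopoly. The closest work is \cite{LudkovskiYoung2010}. They formulate the equilibrium between a Bayesian insurer and a buyer who may withhold losses, and compute it explicitly for two periods and a risk-neutral buyer. To our knowledge, the equilibrium over a long contract has not been determined.

In this contribution, we determine it for two risk-neutral types with compound Poisson losses of intensities $\lambda_1<\lambda_2$. We assume that there is no discounting, that the insurer uses both the times and the amounts of claims, and that losses arriving at some rate $\lambda_0\in(0,\lambda_1)$ cannot be concealed. Both types act strategically, and we impose no Markov, monotonicity or barrier structure. Let $p_0$ be the share of bad risks, $Y$ a generic loss and $\Phi$ the standard normal distribution function. Suppose that the insurer keeps an account for the policy, which receives the premiums, pays the claims and starts with the capital
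\begin{equation*}
K_T=\Phi^{-1}(1-p_0/2)\sqrt{\lambda_1\E[Y^2]\,T}.
\end{equation*}
We prove that, as $T\to\infty$, every equilibrium takes the following form. The account is ruined before maturity if and only if the policyholder is a bad risk. Until ruin, both types report at the rate $\lambda_1$ and pay the good risk's premium. After ruin, the bad risk reports everything and pays their own premium. Their expected net gain from the contract is $K_T(1+o(1))$.

Thus two premium classes and a transition rule arise as a conclusion, without being assumed. The insurer does learn the type, but late. If one tenth of the portfolio are bad risks, then in the limit they stay in the good class for $69\%$ of the contract on average, however large $\lambda_2/\lambda_1$ is. Under truthful reporting, both the learning time and the gain would stay bounded as $T\to\infty$.

Related effects are known outside insurance. Gains of order $\sqrt T$ involving normal quantiles go back to \cite{MertensZamir1976}. Informed agents who hide in noise appear in \cite{Kyle1985} and, for point processes, in \cite{BackBaruch2004} and \cite{CetinXing2013}. In \cite{CampiCetin2007} the private information is revealed at a first passage time. Imitation in Brownian models is studied by \cite{AndersonSmith2013} and \cite{Ekmekci2022}. These market and imitation models are analyzed through Markovian pricing rules or strategies. In our problem the variance of the noise is itself chosen by the policyholder, and we have to control all history-dependent equilibria. We do this by comparing the posterior directly with a ruin probability.

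The paper is organized as follows. Section~\ref{sec:model} introduces the model, and Section~\ref{sec:value} derives the optimality conditions. Existence is proved in Section~\ref{sec:existence}. Section~\ref{sec:ruin} contains the comparison with the ruin probability, from which we obtain the limiting behavior in Section~\ref{sec:limit}. Section~\ref{sec:example} evaluates the formulas.

\section{Model setup}
\label{sec:model}
Fix intensities $0<\lambda_0<\lambda_1<\lambda_2$ and a maturity $T>0$. The policyholder is a good risk (type $1$) or a bad risk (type $2$). They know their type, while the insurer only knows the probability $p_0\in(0,1)$ of type $2$. The losses of type $i$ form a compound Poisson process $Z$ with intensity $\lambda_i$. The loss sizes have a continuous distribution function $F_Y$ with $F_Y(0)=0$ and $\E[Y^2]<\infty$. We write
\begin{equation*}
\mu=\E[Y],\qquad \sigma^2=\lambda_1\E[Y^2],\qquad \kappa=\min(\lambda_2-\lambda_1,\lambda_1-\lambda_0).
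\end{equation*}
For both types, a substream of losses with intensity $\lambda_0$ and size distribution $F_Y$ is reported automatically, for instance because a third party is involved. Every other loss is either reported at once or paid privately. Reported losses are covered in full. The insurer sees their times and amounts, but not whether a report was voluntary.

We work on the canonical space of the reported claims, with random measure $N(\diff t,\diff y)$ on $(0,T]\times(0,\infty)$ and natural filtration $(\F_t)$. For every bounded predictable $q(t,y)\geq0$ there is a unique law $\PP^q$ under which $N$ has the compensator $q(t,y)\dF\diff t$. The laws with $q\geq\lambda_0$ are mutually equivalent and have the martingale representation property. All other $\PP^q$ are absolutely continuous with respect to them; see \citep[Chapter VIII]{Bremaud1981}.

A \emph{reporting strategy} of type $i$ is a predictable $q$ with values in $[\lambda_0,\lambda_i]$, and $\mathcal{Q}_i$ denotes the set of these. It is implemented by reporting a concealable loss of size $y$ at time $t$ with probability $(q(t,y)-\lambda_0)/(\lambda_i-\lambda_0)$. Conversely, consider any non-anticipating reporting rule, possibly randomized or dependent on concealed losses. Projecting its intensity on $(\F_t)$ shows that it induces a law $\PP^q$ with $q\in\mathcal{Q}_i$. In particular, barrier strategies are included.

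Suppose that the insurer expects the strategies $(q_1,q_2)$. We put $\PP_i=\PP^{q_i}$ and $\PP=(1-p_0)\PP_1+p_0\PP_2$, with expectations $\E_i$ and $\E$. The posterior probability $p_t$ of type $2$ is given by
\begin{equation}
\label{eq:bayes}
\log\frac{p_t}{1-p_t}=\log\frac{p_0}{1-p_0}+\int_0^t\!\!\int\log\frac{q_2}{q_1}\,N(\diff s,\diff y)-\int_0^t\!\!\int(q_2-q_1)\dF\diff s .
\end{equation}
On $\F_t$, the densities of $\PP_2$ and $\PP_1$ with respect to $\PP$ are $p_t/p_0$ and $(1-p_t)/(1-p_0)$. Under $\PP$, claims are reported with intensity $\qb=(1-p_{t-})q_1+p_{t-}q_2$. The insurer charges the Bayesian net premium rate
\begin{equation*}
\pi_t=\int y\,\qb(t,y)\dF .
\end{equation*}
Its cumulative loss on the policy,
\begin{equation*}
M_t=\int_0^t\!\!\int y\,N(\diff s,\diff y)-\int_0^t\pi_s\diff s,
\end{equation*}
is therefore a $\PP$-martingale.

Up to a deterministic income, the terminal wealth of the policyholder is $M_T-Z_T$, and $Z_T$ cannot be influenced. A risk-neutral policyholder thus maximizes the expectation of $M_T$. We call $(q_1,q_2)\in\mathcal{Q}_1\times\mathcal{Q}_2$ an \emph{equilibrium} if
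\begin{equation*}
\E_i[M_T]=\sup_{q\in\mathcal{Q}_i}\E^q[M_T],\qquad i\in\{1,2\}.
\end{equation*}
Deviations are not observed. So on the right-hand side, $\pi$ remains the functional of the claim history that is determined by $(q_1,q_2)$. Since $\lambda_0>0$, Bayes' rule applies after every deviation.

Throughout, ``a.e.'' refers to $\PP\otimes\diff t\otimes F_Y$. A predictable relation which almost surely holds at every point of $N$ also holds a.e., because $\qb\geq\lambda_0$. In formulas involving $(t,y)$, a process written without its time index is evaluated at $t-$.

\section{Properties of the value processes}
\label{sec:value}
For a pair $(q_1,q_2)$, let $V_i(t)=\E_i[M_T|\F_t]$. The premium rate and the expected claim rate both lie in $[0,\lambda_2\mu]$, so $|V_i-M|\leq\lambda_2\mu T$. By martingale representation,
\begin{equation}
\label{eq:repr}
\diff V_i(t)=\int G_i(t,y)\bigl(N(\diff t,\diff y)-q_i(t,y)\dF\diff t\bigr),\qquad V_i(T)=M_T,
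\end{equation}
where $G_i$ is predictable and $|G_i|\leq y+2\lambda_2\mu T$. The quantity $G_i(t,y)$ is what type $i$ gains by reporting a loss of size $y$ at time $t$, taking all later consequences into account.

\begin{lemma}
\label{lem:opt}
The pair $(q_1,q_2)$ is an equilibrium if and only if, a.e.\ and for $i\in\{1,2\}$,
\begin{equation}
\label{eq:foc}
q_i=\lambda_i\ \text{ on }\{G_i>0\},\qquad q_i=\lambda_0\ \text{ on }\{G_i<0\}.
\end{equation}
\end{lemma}

\begin{proof}
For $q\in\mathcal{Q}_i$, equation \eqref{eq:repr} gives
\begin{equation}
\label{eq:deviation}
\E^q[M_T|\F_t]=V_i(t)+\E^q\left[\int_t^T\!\!\int G_i\,(q-q_i)\dF\diff s\,\middle|\,\F_t\right].
\end{equation}
Under \eqref{eq:foc}, the integrand is non-positive. If \eqref{eq:foc} fails on a set of positive measure, correcting $q_i$ on this set is a strict improvement, since the laws are equivalent.
\end{proof}

The central object is the expected future gain of the bad risk,
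\begin{equation*}
U_t=V_2(t)-M_t=\E_2[M_T-M_t|\F_t],
\end{equation*}
which we call the \emph{information rent}. By \eqref{eq:bayes}, a claim at $(t,y)$ moves the posterior from $p$ to $pq_2/\qb$. Its jump $h=h(t,y)$ therefore satisfies
\begin{equation}
\label{eq:h}
\qb\,h=p(1-p)(q_2-q_1).
\end{equation}
The two processes evolve according to
\begin{align}
\diff p_t&=\int h\,N(\diff t,\diff y)-\int\qb\,h\dF\diff t,\label{eq:dp}\\
\diff U_t&=\int(G_2-y)\,N(\diff t,\diff y)+\int(\qb\,y-q_2G_2)\dF\diff t,\qquad U_T=0.\label{eq:dU}
\end{align}

\begin{lemma}
\label{lem:basic}
In every equilibrium,
\begin{align}
&0\leq U_t\leq\sqrt{\lambda_2\E[Y^2](T-t)(1-p_t)/p_t},\label{eq:Ubound}\\
&y=(1-p-h)G_1+(p+h)G_2+\frac{hU}{1-p}\quad\text{a.e.},\label{eq:balance}\\
&(q_2-q_1)G_2\geq\kappa|G_2|\quad\text{a.e.},\label{eq:sign}\\
&\E\int_0^T\!\!\int p^2(1-p)^2(q_2-q_1)^2\dF\diff t\leq\lambda_2.\label{eq:info}
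\end{align}
\end{lemma}

\begin{proof}
Take $i=2$ and $q\equiv\lambda_2$ in \eqref{eq:deviation}. Since $\pi\leq\lambda_2\mu$, we get $V_2(t)\geq\E^q[M_T|\F_t]\geq M_t$. Further,
\begin{equation*}
p_tU_t=\E[p_T(M_T-M_t)|\F_t]=\E[(p_T-p_t)(M_T-M_t)|\F_t].
\end{equation*}
The two factors have conditional variances of at most $p_t(1-p_t)$ and $\lambda_2\E[Y^2](T-t)$. The Cauchy--Schwarz inequality yields \eqref{eq:Ubound}.

Next, $M_t=\E[M_T|\F_t]=(1-p_t)V_1(t)+p_tV_2(t)$. This shows that $V_2-V_1=U/(1-p)$, and comparing the jumps of both sides gives \eqref{eq:balance}.

If $G_2>0$, then $q_2-q_1\geq\lambda_2-\lambda_1$. If $G_2<0$, then $q_2=\lambda_0\leq q_1$ and so $h\leq0$. Now \eqref{eq:balance} forces $G_1>0$, and hence $q_2-q_1=\lambda_0-\lambda_1$. This proves \eqref{eq:sign}.

Finally, $p$ is a $\PP$-martingale in $[0,1]$, so $\E\int_0^T\!\int\qb h^2\dF\diff t\leq1$. Together with \eqref{eq:h}, this gives \eqref{eq:info}.
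\end{proof}

Bounds like \eqref{eq:info} are standard in the theory of reputation, see \citep{FudenbergLevine1992}: as long as the insurer is in doubt, the two types must behave almost alike.

\section{Existence of an equilibrium}
\label{sec:existence}
Best responses are discontinuous, and the posterior runs forward in time while the values run backward. We therefore construct a set of states which generates itself, following an idea of \cite{APS1990}. We use three known facts.

\begin{enumerate}[(F1)]
\item Let $y\mapsto\K(y)$ be a measurable map into the non-empty compact subsets of $\R^2$, bounded by a multiple of $1+y$. As $F_Y$ has no atoms, the set $\int\K(y)\dF$ of integrals of measurable selections is non-empty, compact and convex. Its support function is the integral of the support functions \citep{Aumann1965}.
\item If such a map $\K(\theta,y)$ is jointly measurable in $y$ and a parameter $\theta$, there is a jointly measurable selection $k(\theta,v,y)\in\K(\theta,y)$ with $\int k(\theta,v,y)\dF=v$ for all $v\in\int\K(\theta,y)\dF$ \citep{Mertens2003}.
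\item Consider a differential inclusion on $[0,T]$ whose right-hand side is upper semicontinuous, has linear growth and has non-empty compact convex values. The solutions through a given point form a non-empty compact set of continuous paths, which depends upper semicontinuously on the point. Their values at any fixed time form a connected set \citep{AubinCellina1984,Filippov1988}.
\end{enumerate}

\begin{thm}
\label{thm:existence}
In the model of Section~\ref{sec:model}, an equilibrium exists for every $T>0$ and $p_0\in(0,1)$.
\end{thm}

\begin{proof}
A state is a point $\xi=(\ell,\Delta)\in\R^2$, where $\ell$ stands for the log-odds and $\Delta$ for $V_2-V_1$. With $p=e^\ell/(1+e^\ell)$, let $v_1(\xi)=-p\Delta$ and $v_2(\xi)=(1-p)\Delta$. A \emph{local solution} at $(\xi,y)$ is a triple $(q_1,q_2,\xi^+)$ such that $\ell^+=\ell+\log(q_2/q_1)$ and
\begin{equation*}
q_i\ \text{ maximizes }\ q\mapsto qG_i\ \text{ on }[\lambda_0,\lambda_i],\qquad\text{where }G_i=y+v_i(\xi^+)-v_i(\xi).
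\end{equation*}
Its \emph{velocity} is the vector $(q_1-q_2,\ q_1G_1-q_2G_2)$.

Let $B$ solve $-B'=2\lambda_2(\mu+2B)$ with $B(T)=0$. We consider closed sets $\Gamma\subseteq\{(t,\ell,\Delta):t\in[0,T],\ |\Delta|\leq B(t)\}$ with sections $\Gamma_t$. We call $\Gamma$ \emph{complete} if for all $(t,\xi,y)$ there is a local solution at $(\xi,y)$ with $\xi^+\in\Gamma_t$.

\emph{Step 1: $\Gamma$ is complete if each $\Gamma_t$ is connected and projects onto the whole $\ell$-axis.}
Fix $(t,\xi,y)$. For $\xi^+\in\Gamma_t$, the values of $\log(q_2/q_1)$ over all maximizers $q_1,q_2$ form an interval $[l(\xi^+),l'(\xi^+)]$. Both endpoints are bounded, $l$ is lower and $l'$ is upper semicontinuous. Hence $\{\ell^+-\ell\geq l\}$ and $\{\ell^+-\ell\leq l'\}$ are non-empty closed sets which cover $\Gamma_t$. They have a common point, and this point gives a local solution.

\emph{Step 2: an operator on complete sets.}
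For complete $\Gamma$, let $\K_\Gamma(t,\xi,y)$ be the set of velocities of local solutions with $\xi^+\in\Gamma_t$. This map has a closed graph and non-empty compact values. The two coordinates are bounded by $\lambda_2$ and $2\lambda_2(y+|\Delta|+B(t))$. By (F1) and Fatou's lemma for the support functions, (F3) applies to
\begin{equation}
\label{eq:inclusion}
\xi'(t)\in\overline\K_\Gamma(t,\xi(t)):=\int\K_\Gamma(t,\xi(t),y)\dF,\qquad\Delta(T)=0.
\end{equation}
Let $\Psi\Gamma$ be the union of the graphs of all solutions. Each solution satisfies $|\ell'|\leq\lambda_2$ and, by Gronwall's inequality, $|\Delta|\leq B$. So $\Psi\Gamma$ is closed, and $\ell$ is unbounded in both directions on each of its sections. Each section is the image of the line $\{\Delta=0\}$ under an upper semicontinuous map with non-empty connected values, and is thus connected. By Step 1, $\Psi\Gamma$ is complete. Clearly, $\Psi$ preserves inclusions.

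\emph{Step 3: a complete set with $\Gamma\subseteq\Psi\Gamma$.}
Let $\Gamma^0=\{\Delta=0\}$ and $\Gamma^{n+1}=\Psi\Gamma^n$. Let $\Theta^n$ be the closure of $\bigcup_{m\geq n}\Gamma^m$ and put $\Gamma=\bigcap_n\Theta^n$. Nested non-empty compact sets have a common point. Therefore $\Gamma$ is complete, and $\Gamma_0$ projects onto the $\ell$-axis.

Since $\Psi\Theta^n$ is closed, it contains $\Theta^{n+1}$. For a given point of $\Gamma$, the solutions of \eqref{eq:inclusion} for $\Theta^n$ through this point thus form a decreasing sequence of non-empty compact sets. A common element satisfies $\xi'\in\bigcap_n\overline\K_{\Theta^n}$ at almost all times. The compact sets $\K_{\Theta^n}$ decrease to $\K_\Gamma$, so their support functions converge. By (F1) and dominated convergence, $\bigcap_n\overline\K_{\Theta^n}=\overline\K_\Gamma$. Hence $\Gamma\subseteq\Psi\Gamma$.

\emph{Step 4: the strategies.}
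By the Kuratowski--Ryll-Nardzewski theorem, we can choose a solution of \eqref{eq:inclusion} through each point of $\Gamma$ in a Borel way. On the null set of times at which its derivative does not exist or does not belong to $\overline\K_\Gamma$, we replace the derivative by a fixed Borel selection of $\overline\K_\Gamma$. By (F2) and one more measurable selection, the derivative is the $F_Y$-integral of the velocities of local solutions $(q_1,q_2,\xi^+)(t,y)$ with $\xi^+\in\Gamma_t$. These are jointly measurable in $(t,y)$ and the chosen point.

Start in a point of $\Gamma_0$ with $\ell=\log(p_0/(1-p_0))$ and follow the chosen solution until the first claim $(t,y)$. Then jump to $\xi^+(t,y)\in\Gamma_t$, follow the solution chosen for this point, and so on. This defines a process $(\xi_t)$ and strategies $q_i\in\mathcal{Q}_i$. By \eqref{eq:bayes}, $\ell_t$ is the log-odds of the corresponding posterior.

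The process $M_t+v_i(\xi_t)$ has the jumps $G_i$ and the terminal value $M_T$. Let $a_i$ be the derivative of $v_i(\xi_t)$ between claims, and let $a_i^*=\pi_t-\int q_iG_i\dF$. We claim that $a_i=a_i^*$. First, $a_2-a_1=\Delta'=a_2^*-a_1^*$. Second, $(1-p)v_1+pv_2\equiv0$. Differentiating this identity gives
\begin{equation*}
(1-p)a_1+pa_2=-p'\Delta=\Delta\int\qb h\dF .
\end{equation*}
Using it at $\xi$ and at $\xi^+$ gives $(1-p-h)G_1+(p+h)G_2=y-h\Delta$, so that
\begin{equation*}
(1-p)a_1^*+pa_2^*=\int\qb\,\bigl(y-(1-p-h)G_1-(p+h)G_2\bigr)\dF=\Delta\int\qb h\dF .
\end{equation*}
This proves the claim. Hence $M_t+v_i(\xi_t)$ satisfies \eqref{eq:repr} and equals $V_i(t)$. Condition \eqref{eq:foc} holds by construction, and Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\section{Characterization via a ruin probability}
\label{sec:ruin}
Let $\varphi=\Phi'$ and define
\begin{equation*}
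\psi(r,u)=2\Phi\left(-\frac{u}{\sigma\sqrt r}\right),\qquad r>0,\ u\in\R .
\end{equation*}
For $u\geq0$, this is the probability that a driftless Brownian surplus with volatility $\sigma$ and initial capital $u$ is ruined by time $r$. The function $\psi(r,\cdot)$ is decreasing, Lipschitz with constant $1/(\sigma\sqrt r)$ and convex on $[0,\infty)$, with $\psi(r,0)=1$. Moreover,
\begin{equation}
\label{eq:heat}
\psi_r=\frac{\sigma^2}{2}\psi_{uu}=\int\frac{\lambda_1}{2}\,y^2\,\psi_{uu}\dF .
\end{equation}

We will show that $p_t$ is close to $\psi(T-t,U_t)$. An equilibrium need not be Markovian, so there is no equation in finitely many variables to which a comparison principle could be applied. The following lemma takes its place.

\begin{lemma}
\label{lem:comparison}
Let $D$ be a bounded adapted process on $[t_0,T]$ of the form
\begin{equation*}
\diff D_t=\int A(t,y)\dF\diff t+\int J(t,y)\,N(\diff t,\diff y),
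\end{equation*}
where $A$ and $J$ are predictable and $A/(1+y^2)$ and $J$ are bounded. Suppose that $D_T\leq\varepsilon$ and that, for a constant $\Lambda\geq0$ and a function $f\geq0$,
\begin{equation*}
A\geq-\Lambda J^+-f(y)\qquad\text{a.e.\ on }\{D_{t-}>\varepsilon\}.
\end{equation*}
Then $D_{t_0}\leq\varepsilon+(T-t_0)\E[f(Y)]$ almost surely.
\end{lemma}

\begin{proof}
Let $q=\qb$ on $[0,t_0]$ and $q=\Lambda\ind{J>0}$ afterwards. Then $\PP^q\ll\PP$, and the two laws agree on $\F_{t_0}$. Let $\rho\leq T$ be the first time in $[t_0,T]$ with $D_\rho\leq\varepsilon$. We obtain
\begin{equation*}
\varepsilon\geq\E^q[D_\rho|\F_{t_0}]=D_{t_0}+\E^q\left[\int_{t_0}^\rho\!\int(A+\Lambda J^+)\dF\diff t\,\middle|\,\F_{t_0}\right]\geq D_{t_0}-(T-t_0)\E[f(Y)].\qedhere
\end{equation*}
\end{proof}

Note that the conclusion does not involve $\Lambda$.

\begin{thm}
\label{thm:ruin}
For every $\varepsilon>0$ there is an $r_\varepsilon\in(0,\infty)$, depending only on $\varepsilon$, $\lambda_0$, $\lambda_1$, $\lambda_2$ and $F_Y$, with the following property. For every maturity $T$, every prior $p_0$ and every equilibrium, almost surely
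\begin{equation*}
|p_t-\psi(T-t,U_t)|\leq\varepsilon\qquad\text{for all }t\in[0,T-r_\varepsilon].
\end{equation*}
\end{thm}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and $t_0<T$. We put
\begin{equation*}
r=T-t_0,\qquad a=\varepsilon^4r,\qquad s=T-t+a,\qquad e(y)=\frac{y^2}{a}\min\left(1,\frac{y}{\sqrt a}\right),
\end{equation*}
so that $a\leq s\leq(1+\varepsilon^{-4})a$ for $t\in[t_0,T]$. The letters $c$ and $C$ denote positive constants which depend only on $\varepsilon$, the intensities and $F_Y$, and which may change from line to line. The constant $\Lambda$ may also depend on $T$ and $t_0$. We abbreviate $G=G_2$.

For a point $v\geq0$ to be specified, let $g=-\psi_u(s,v)$ and $H=\psi_{uu}(s,v)$. Then $0<g\leq1/(\sigma\sqrt a)$ and $0\leq H\leq1/(\sigma^2a)$. Since $|\psi_{uu}(s,\cdot)|\leq C/a$ and $|\psi_{uuu}(s,\cdot)|\leq Ca^{-3/2}$ on $\R$, Taylor's formula gives
\begin{equation}
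\label{eq:taylor}
\left|\psi(s,v-w)-\psi(s,v)-gw-\tfrac12Hw^2\right|\leq Ce(y),\qquad|w|\leq y.
\end{equation}
Furthermore, for each $c>0$ there is a $C$ such that
\begin{equation}
\label{eq:absorb}
\lambda_1Hyw\leq\frac{cw}{\sqrt a}+Ce(y),\qquad0\leq w\leq y.
\end{equation}
Indeed, the first term on the right suffices if $\lambda_1y\leq c\sigma^2\sqrt a$, and the second term suffices otherwise.

We apply Lemma~\ref{lem:comparison} twice, each time with $f=Ce$.

\medskip
\emph{Upper bound.} Let $D_t=p_t-\psi(s,U_t)$ and $v=U$. Then $D_T=p_T-1\leq0$. By \eqref{eq:dp}, \eqref{eq:dU} and \eqref{eq:heat},
\begin{equation*}
A=-\qb h+g(\qb y-q_2G)+\tfrac12\lambda_1Hy^2,\qquad J=h-\bigl(\psi(s,U-y+G)-\psi(s,U)\bigr).
\end{equation*}
On $\{D_{t-}>\varepsilon\}$ we have $p>\varepsilon$ and $\psi(s,U)<1-\varepsilon$, so $U>\varepsilon\sigma\sqrt s$. By \eqref{eq:Ubound}, this implies $1-p\geq\varepsilon^3\lambda_1/\lambda_2$. Thus $p$ is bounded away from $0$ and $1$. We consider three cases.
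\begin{enumerate}
\item Let $G<0$. Then $h<0$ by \eqref{eq:h} and \eqref{eq:sign}, and so $A\geq0$.

\item Let $G=0$. By \eqref{eq:taylor},
\begin{equation*}
A\geq-\qb J-\tfrac12(\qb-\lambda_1)Hy^2-Ce(y).
\end{equation*}
If $y\geq\sqrt a$, then $(\qb-\lambda_1)Hy^2\leq Ce(y)$. If $y<\sqrt a$, we use
\begin{equation*}
\qb-\lambda_1\leq\qb-q_1=\frac{\qb h}{1-p}\leq C\left(J^++\frac{y}{\sqrt a}\right)
\end{equation*}
to get $(\qb-\lambda_1)Hy^2\leq C(J^++e(y))$. In both cases $A\geq-CJ^+-Ce(y)$.

\item Let $G>0$. By \eqref{eq:h} and \eqref{eq:sign}, $h\geq c_1$ for a constant $c_1>0$ of the same kind as $c$. Also $A\geq-\lambda_2(1+gG)$.

If $J\geq c_1/2$, then $G\leq y+2\lambda_2\mu T$ and $y/\sqrt a\leq1+e(y)$ give $A\geq-\Lambda J-Ce(y)$ for a large enough $\Lambda$.

If $J<c_1/2$, then $\psi(s,U-y+G)-\psi(s,U)>c_1/2$, which requires $y-G\geq c_1\sigma\sqrt a/2$. Thus $G<y$ and $y\geq c\sqrt a$, and so $A\geq-C(1+y/\sqrt a)\geq-Ce(y)$.
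\end{enumerate}
Lemma~\ref{lem:comparison} yields
\begin{equation}
\label{eq:upper}
p_{t_0}\leq\psi(r+a,U_{t_0})+\varepsilon+Cr\,\E[e(Y)].
\end{equation}

\medskip
\emph{Lower bound.} Let $k=\sigma\sqrt a/\varepsilon$, $D_t=\psi(s,U_t+k)-p_t$ and $v=U+k$. We use Chebyshev's bound $2\Phi(-\zeta)\leq\zeta^{-2}$. It gives $D_T\leq\varepsilon^2\leq\varepsilon$. On $\{D_{t-}>\varepsilon\}$ it gives $v\leq\sigma\sqrt{s/\varepsilon}$, and therefore
\begin{equation}
\label{eq:region}
U\leq C\sqrt a,\qquad g\geq\frac{c}{\sqrt a},\qquad1-p\geq\varepsilon+1-\psi(s,v)\geq\varepsilon+gU .
\end{equation}
The last inequality follows from convexity and $\psi(s,0)=1$. With $w=y-G$, we now have
\begin{equation*}
A=\qb(h-gw)+(q_2-\qb)gG-\tfrac12\lambda_1Hy^2,\qquad J=\psi(s,v-w)-\psi(s,v)-h.
\end{equation*}
By \eqref{eq:sign}, $(q_2-\qb)G=(1-p)(q_2-q_1)G\geq\varepsilon\kappa|G|$. Moreover, $U-w\geq0$ a.e., because $U-w$ is the rent after the claim. So convexity applies between $v$ and $v-w$, and we arrive at
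\begin{equation}
\label{eq:Alower}
A\geq\qb(h-gw)+\frac{c|G|}{\sqrt a}-\tfrac12\lambda_1Hy^2,\qquad h-gw\geq-J.
\end{equation}
We consider four cases. In the last three we assume $|G|<y/2$, so that $w>y/2$.
\begin{enumerate}
\item Let $|G|\geq y/2$. Then \eqref{eq:Alower} and \eqref{eq:absorb} give $A\geq-\lambda_2J^+-Ce(y)$.

\item Let $h\leq0$. Then $J\geq gw\geq cy/\sqrt a$. By \eqref{eq:absorb}, $A\geq-(\lambda_2+1)J-Ce(y)$.

\item Let $h>0$ and $q_1=\lambda_1$. Then $\qb\geq\lambda_1$, and $G\geq0$ by \eqref{eq:sign}. By \eqref{eq:taylor}, $h-gw\geq-J+\frac12Hw^2-Ce(y)$. Since $w^2\geq y^2-2yG$,
\begin{equation*}
A\geq-\lambda_2J^+-\lambda_1HyG+\frac{cG}{\sqrt a}-Ce(y)\geq-\lambda_2J^+-Ce(y),
\end{equation*}
where the second step is \eqref{eq:absorb}.

\item Let $h>0$ and $q_1<\lambda_1$. This is the case in which the good risk conceals losses, and it uses their optimality. We have $G\geq0$ as before, and $G_1\leq0$ by \eqref{eq:foc}. So \eqref{eq:balance} gives $w\leq hU/(1-p)$. In particular $U>0$, and by \eqref{eq:region},
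\begin{equation*}
h-gw\geq w\,\frac{1-p-gU}{U}\geq\frac{\varepsilon w}{U}\geq\frac{cy}{\sqrt a}.
\end{equation*}
As $\qb\geq\lambda_0>0$, \eqref{eq:Alower} and \eqref{eq:absorb} give $A\geq-Ce(y)$.
\end{enumerate}
Lemma~\ref{lem:comparison} yields
\begin{equation}
\label{eq:lower}
p_{t_0}\geq\psi(r+a,U_{t_0}+k)-\varepsilon-Cr\,\E[e(Y)].
\end{equation}

\medskip
Since $|\psi_r|\leq1/r$ and $k=\varepsilon\sigma\sqrt r$, the values of $\psi$ in \eqref{eq:upper} and \eqref{eq:lower} differ from $\psi(r,U_{t_0})$ by at most $2\varepsilon$. By dominated convergence,
\begin{equation*}
r\,\E[e(Y)]=\varepsilon^{-4}\,\E\left[Y^2\min\left(1,\frac{Y}{\varepsilon^2\sqrt r}\right)\right]\to0\qquad\text{as }r\to\infty.
\end{equation*}
Hence $|p_{t_0}-\psi(r,U_{t_0})|\leq4\varepsilon$ almost surely, once $r$ exceeds a threshold which depends only on $\varepsilon$, the intensities and $F_Y$. By right-continuity, this holds for all such $t_0$ simultaneously. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof.
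\end{proof}

\section{Equilibrium reporting for long maturities}
\label{sec:limit}
We now show that the ruin probability in Theorem~\ref{thm:ruin} belongs to an actual ruin event. Let
\begin{equation*}
z=\Phi^{-1}(1-p_0/2),\qquad K_T=z\sigma\sqrt T,\qquad\tau_T=\inf\{t\leq T:K_T-M_t<0\},
\end{equation*}
with $\inf\emptyset=\infty$. Thus $\psi(T,K_T)=p_0$, and $\tau_T$ is the ruin time of the account described in the introduction. We define the class of the policyholder by $I_t=1$ for $t\leq\tau_T$ and $I_t=2$ for $t>\tau_T$.

\begin{thm}
\label{thm:limit}
In the model of Section~\ref{sec:model}, fix $\lambda_0,\lambda_1,\lambda_2,F_Y$ and $p_0$, and choose an arbitrary equilibrium for each maturity $T$. As $T\to\infty$, the following holds.
\begin{enumerate}[(a)]
\item The expected net gains satisfy
\begin{equation*}
\frac{\E_2[M_T]}{K_T}\to1,\qquad\frac{\E_1[M_T]}{K_T}\to-\frac{p_0}{1-p_0}.
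\end{equation*}
\item Ruin identifies the type, that is, $\PP_1(\tau_T\leq T)\to0$ and $\PP_2(\tau_T\leq T)\to1$. More precisely,
\begin{equation*}
\PP_2(\tau_T\leq sT)\to\frac{2\Phi(-z/\sqrt s)}{p_0},\qquad s\in(0,1].
\end{equation*}
\item The class determines the reporting intensity and the premium. For $i\in\{1,2\}$,
\begin{equation*}
\frac1T\,\E_i\int_0^T\!\!\int(1+y^2)\,|q_i(t,y)-\lambda_{I_t}|\dF\diff t\to0,\qquad\frac1T\,\E_i\int_0^T|\pi_t-\lambda_{I_t}\mu|\diff t\to0 .
\end{equation*}
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:ruin} at $t=0$ gives $\psi(T,U_0)\to p_0$, that is, $U_0/K_T\to1$. Since $U_0=\E_2[M_T]$ and $\E[M_T]=0$, this proves (a).

For uniformly bounded random functions $f_T(t,y)$, we write $f_T\approx0$ if $f_T\to0$ in measure with respect to $\PP\otimes(\diff t/T)\otimes F_Y$. Because $Y>0$ and $\E[Y^2]<\infty$, this is equivalent to the convergence to zero of the integral of any one of $f_T^2$, $y^2|f_T|$ and $(1+y^2)|f_T|$. It holds if and only if it holds with each of $\PP_1$ and $\PP_2$ in place of $\PP$.

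\emph{Step 1: the bad risk is indifferent while the insurer is in doubt.}
Fix $\delta\in(0,\min(p_0,1-p_0))$ and let
\begin{equation*}
\rho=\inf\{t:p_t\notin(\delta,1-\delta)\}\wedge(1-\delta)T .
\end{equation*}
Let $t\leq\rho$. If $G_2\neq0$, then by \eqref{eq:h} and \eqref{eq:sign}, $h$ has the sign of $G_2$ and $|h|\geq c_\delta:=\delta(1-\delta)\kappa/\lambda_2$. For large $T$, we can apply Theorem~\ref{thm:ruin} before and after a claim, and get
\begin{equation*}
\bigl|h-\bigl(\psi(T-t,U-y+G_2)-\psi(T-t,U)\bigr)\bigr|\leq c_\delta/2\qquad\text{a.e.}
\end{equation*}
This excludes $G_2<0$. If $G_2>0$, it implies $y-G_2\geq\eta\sqrt T$ with $\eta=c_\delta\sigma\sqrt\delta/2$. Hence $0\leq G_2\leq y\ind{y\geq\eta\sqrt T}$, and by \eqref{eq:repr},
\begin{equation*}
\E\sup_{t\leq\rho}|V_2(t)-V_2(0)|\leq2\lambda_2T\,\E\bigl[Y\ind{Y\geq\eta\sqrt T}\bigr]=o(\sqrt T).
\end{equation*}
Together with (a) and Theorem~\ref{thm:ruin}, this gives
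\begin{equation}
\label{eq:track}
\E\sup_{t\leq\rho}|U_t-(K_T-M_t)|=o(\sqrt T),\qquad\E\sup_{t\leq\rho}|p_t-\psi(T-t,K_T-M_t)|\to0 .
\end{equation}

\emph{Step 2: before $\rho$, both types report at the rate $\lambda_1$.}
By \eqref{eq:info}, $\ind{t\leq\rho}(q_2-q_1)\approx0$. We apply Dynkin's formula under $\PP$, together with \eqref{eq:heat} and the Taylor estimate \eqref{eq:taylor}, which holds for all real $v$ with $a=\delta T$. This gives
\begin{equation*}
\E[\psi(T-\rho,K_T-M_\rho)]-p_0=\frac12\,\E\int_0^\rho\psi_{uu}(T-t,K_T-M_t)\int y^2(\qb-\lambda_1)\dF\diff t+o(1).
\end{equation*}
The left-hand side tends to zero by \eqref{eq:track}, since $\E[p_\rho]=p_0$. On the right-hand side, $\psi_{uu}=O(T^{-1})$ and $\psi_{uuu}=O(T^{-3/2})$ uniformly. So we may replace $\qb$ by $q_1$ and, by \eqref{eq:track}, $K_T-M_t$ by $U_t$. Therefore,
\begin{equation*}
\E\int_0^\rho\psi_{uu}(T-t,U_t)\int y^2(\lambda_1-q_1)\dF\diff t\to0 .
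\end{equation*}
For large $T$ and $t<\rho$, we have $\psi(T-t,U_t)\in[\delta/2,1-\delta/2]$. Thus $T\psi_{uu}(T-t,U_t)$ is bounded below by a positive constant. Since $q_1\leq\lambda_1$, we conclude that
\begin{equation}
\label{eq:pool}
\ind{t\leq\rho}\bigl(|q_1-\lambda_1|+|q_2-\lambda_1|\bigr)\approx0 .
\end{equation}
From now on, we let $\delta=\delta_T$ tend to zero so slowly that \eqref{eq:track} and \eqref{eq:pool} remain true.

\emph{Step 3: the limit of $\rho$.}
Let $\sigma_t^2=\int y^2\qb\dF$, which is bounded and bounded away from zero. For $s\in[0,1]$, define
\begin{equation*}
W^T_s=\frac1{\sqrt T}\int_0^{sT}\frac{\diff M_t}{\sigma_t},\qquad m^T_s=\frac{M_{sT}}{\sigma\sqrt T}.
\end{equation*}
Under $\PP$, $W^T$ is a martingale with predictable variation $s$. It satisfies the Lindeberg condition, because $\qb\leq\lambda_2$ and $\E[Y^2]<\infty$. By the martingale central limit theorem \citep[Section VIII.3]{JacodShiryaev2003}, $W^T$ converges in law to a standard Brownian motion $W$. By \eqref{eq:pool} and Doob's inequality, $\sup_{s\leq\rho/T}|m_s^T-W^T_s|\to0$ in probability.

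Along any sequence of maturities, Skorokhod's representation theorem thus lets us assume that, almost surely, $W^T\to W$ uniformly and
\begin{equation}
\label{eq:coupling}
\sup_{s\leq\rho/T}|m^T_s-W_s|\to0,\qquad\sup_{s\leq\rho/T}\left|p_{sT}-2\Phi\left(\frac{m^T_s-z}{\sqrt{1-s}}\right)\right|\to0 .
\end{equation}
Let $\tau$ be the first time at which $W$ hits $z$, with $\tau=\infty$ if there is none. Almost surely $\tau\neq1$, and if $\tau<1$, then $W$ exceeds $z$ immediately after $\tau$.

Since $p\leq1$, \eqref{eq:coupling} gives $\sup_{s\leq\rho/T}W_s\leq z+o(1)$, and so $\limsup\rho/T\leq\tau\wedge1$. If $\rho/T$ had a limit point below $\tau\wedge1$, then along a subsequence $\rho<(1-\delta_T)T$ and $p_\rho$ would converge to a point of $(0,1)$. This contradicts the definition of $\rho$. Using \eqref{eq:coupling} once more, we obtain
\begin{equation}
\label{eq:rho}
\rho/T\to\tau\wedge1,\qquad p_\rho\to\ind{\tau<1}.
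\end{equation}
In particular, $\E[p_\rho(1-p_\rho)]\to0$ and $\E[(1-p_\rho)(1-\rho/T)]\to0$. This means that $p_\rho\to1$ in $\PP_2$-probability and $\rho/T\to1$ in $\PP_1$-probability.

\emph{Step 4: after $\rho$, the bad risk reports everything.}
The process $O_t=(1-p_t)/p_t$ is a positive $\PP_2$-martingale. For $\gamma\in(0,1)$, let $\rho'=\inf\{t\geq\rho:O_t>\gamma\}\wedge T$. By the maximal inequality,
\begin{equation}
\label{eq:stay}
\PP_2(\rho'<T)\leq\E_2[\min(1,O_\rho/\gamma)]\to0.
\end{equation}
In this step, constants $C$ do not depend on $\gamma$ or $T$. A claim multiplies $O$ by at most $\lambda_1/\lambda_0$. On $\{\rho<\rho'\}$, \eqref{eq:Ubound} therefore gives $U_t^2\leq C\gamma T$ for $t\in[\rho,\rho']$. We rewrite \eqref{eq:dU} as
\begin{equation*}
\diff U_t=\int(G_2-y)\bigl(N(\diff t,\diff y)-q_2\dF\diff t\bigr)-\beta_t\diff t,\qquad\beta_t=(1-p)\int y(q_2-q_1)\dF .
\end{equation*}
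Since $p\geq1/2$ between $\rho$ and $\rho'$, and $\PP_2\leq\PP/p_0$, the Cauchy--Schwarz inequality and \eqref{eq:info} give $\E_2\int_\rho^{\rho'}\beta_t^2\diff t\leq C$. By It\^o's formula,
\begin{equation*}
\E_2\int_\rho^{\rho'}\!\!\int(G_2-y)^2q_2\dF\diff t=\E_2\left[U_{\rho'}^2-U_\rho^2+2\int_\rho^{\rho'}U_t\beta_t\diff t\right]\leq C\sqrt\gamma\,T .
\end{equation*}
Wherever $q_2<\lambda_2$, we have $G_2\leq0$, and the integrand on the left is at least $\lambda_0y^2$. As $\gamma$ is arbitrary, this and \eqref{eq:stay} show that
\begin{equation*}
\ind{t>\rho}\bigl(|q_2-\lambda_2|+1-p\bigr)\approx0\qquad\text{under }\PP_2.
\end{equation*}
Under $\PP_1$ we have $\ind{t>\rho}\approx0$ by Step 3. Let $\lambda^*_t=\lambda_1$ for $t\leq\rho$ and $\lambda_t^*=\lambda_2$ for $t>\rho$. With \eqref{eq:pool}, we get
\begin{equation}
\label{eq:star}
q_i-\lambda^*\approx0\ \text{ under }\PP_i,\qquad\qb-\lambda^*\approx0\ \text{ under }\PP.
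\end{equation}

\emph{Step 5: from $\rho$ to the ruin time.}
By \eqref{eq:star}, Doob's inequality and \eqref{eq:rho}, $m^T$ converges uniformly in probability to the process
\begin{equation*}
W_{s\wedge\tau}+\sqrt{\lambda_2/\lambda_1}\,(W_s-W_{s\wedge\tau}).
\end{equation*}
This process stays below $z$ before $\tau$ and exceeds $z$ immediately afterwards. Hence $(\tau_T\wedge T)/T\to\tau\wedge1$ and $\ind{\tau_T\leq T}\to\ind{\tau<1}$ in probability. By \eqref{eq:rho}, $\lambda^*_t-\lambda_{I_t}\approx0$, and (c) follows from \eqref{eq:star}.

Finally, $\E[(p_T-p_\rho)^2]\leq\E[p_\rho(1-p_\rho)]\to0$, so $p_T\to\ind{\tau<1}$ in probability. Therefore,
\begin{align*}
(1-p_0)\,\PP_1(\tau_T\leq T)&=\E\bigl[(1-p_T)\ind{\tau_T\leq T}\bigr]\to0,\\
p_0\,\PP_2(\tau_T\leq sT)&=\E\bigl[p_T\ind{\tau_T\leq sT}\bigr]\to\PP(\tau\leq s)=2\Phi(-z/\sqrt s),
\end{align*}
by the reflection principle. This proves (b).
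\end{proof}

The theorem also determines how many losses never reach the insurer.

\begin{corollary}
\label{cor:share}
In the setting of Theorem~\ref{thm:limit},
\begin{equation*}
\frac{\E_2[\tau_T\wedge T]}{T}\to\alpha(p_0):=\frac{2z\varphi(z)}{p_0}-z^2 .
\end{equation*}
The expected amount of concealed losses, divided by the expected amount of all losses, tends to $(1-\lambda_1/\lambda_2)\,\alpha(p_0)$ for the bad risk and to $0$ for the good risk.
\end{corollary}

\begin{proof}
By part (b) and the substitution $\zeta=z/\sqrt s$, the first limit equals
\begin{equation*}
\frac{2z^2}{p_0}\int_z^\infty\frac{\varphi(\zeta)}{\zeta^2}\diff\zeta=\frac{2z^2}{p_0}\left(\frac{\varphi(z)}{z}-\Phi(-z)\right)=\alpha(p_0).
\end{equation*}
Type $i$ conceals the expected amount $\E_i\int_0^T\!\int y(\lambda_i-q_i)\dF\diff t$ out of $\lambda_i\mu T$. The remaining claims thus follow from parts (b) and (c).
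\end{proof}

\begin{remark}
Before ruin, the bad risk asymptotically conceals the same fraction $1-\lambda_1/\lambda_2$ of the losses of every size. So the reported amounts do not show the truncation which a fixed reporting barrier produces. Note also that (c) concerns time averages. It does not allow us to replace $\pi_t$ by $\lambda_{I_t}\mu$ in the definition of $\tau_T$, where corrections of total size $\sqrt T$ matter.
\end{remark}

\section{Numerical example}
\label{sec:example}
As a benchmark, suppose that both types report every loss and that the insurer knows this. With $O_t=(1-p_t)/p_t$, equation \eqref{eq:bayes} gives
\begin{equation*}
\E_2[1-p_t]\leq\frac12\,\E_2\bigl[\sqrt{O_t}\bigr]=\frac12\sqrt{O_0}\,\exp\left(-\frac t2\bigl(\sqrt{\lambda_2}-\sqrt{\lambda_1}\bigr)^2\right).
\end{equation*}
The bad risk is then identified exponentially fast, and their expected gain $(\lambda_2-\lambda_1)\mu\int_0^T\E_2[1-p_t]\diff t$ is bounded in $T$. In equilibrium, identification takes a time of order $T$ and the gain is of order $\sqrt T$. Table~\ref{tab:constants} lists the constants. They do not depend on the intensities or on $F_Y$.

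\begin{table}[h]
\centering
\caption{Limits for the bad risk as $T\to\infty$}
\label{tab:constants}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l c c c c c}
\toprule
Share $p_0$ of bad risks & 0.01 & 0.05 & 0.10 & 0.25 & 0.50\\
\midrule
Gain $z$ in units of $\sigma\sqrt T$ & 2.576 & 1.960 & 1.645 & 1.150 & 0.674\\
Mean fraction of time $\alpha(p_0)$ in class 1 & 0.814 & 0.741 & 0.687 & 0.571 & 0.402\\
\bottomrule
\end{tabular}
\end{table}

For instance, let the good risk have $\lambda_1=1$ and exponential losses with mean $1$, as in the example of \cite{EnziThonhauser2026}. Let $\lambda_2=2$, $p_0=0.1$ and $\lambda_0\in(0,1)$. Asymptotically, a bad risk then conceals $34\%$ of their losses and gains $2.33\sqrt T$, while each good risk loses $0.26\sqrt T$. Raising $\lambda_2$ increases the concealed share, but changes neither the leading term of the gain nor the limit law of $\tau_T/T$.

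\begin{remark}
By a change of the time unit, $T\to\infty$ is the same as multiplying all three intensities by a large factor at a fixed maturity. The limit thus describes policies with many losses, and we make no claim about its accuracy for policies with few. We also do not claim that the equilibrium is unique at a fixed maturity. The proofs rely on the balance relation \eqref{eq:balance}. They do not cover risk aversion, more than two types, or an insurer who ignores the claim amounts.
\end{remark}

\end{document}
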